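\documentclass[12pt, reqno]{amsproc}

\usepackage[margin = 1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Dens}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand\abs[1]{\lvert#1\rvert}
\newcommand\norm[1]{\lVert#1\rVert}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Average persistence landscapes determine a generic density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The average persistence landscape of random samples is a stable summary of a probability distribution. Each landscape determines its persistence diagram, but averaging loses information. We ask whether the sampled distribution can still be recovered. In general it cannot: there are noncongruent smooth densities whose average landscapes agree for all sample sizes and in all homological degrees. Our main result is that such densities are exceptional. For $d \geq 2$, a Baire-generic smooth density on $\R^d$ is determined up to isometry, among all Borel probability measures on $\R^d$, by its degree-zero average landscapes for samples of two and three points. Thus three functions of one variable determine a function of $d$ variables. As consequences, the persistence landscape kernel separates a generic distribution from every noncongruent one, and a generic distribution can be estimated consistently from empirical average landscapes.
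\end{abstract}

\maketitle

\section{Introduction} \label{sec:intro}

The persistence landscape~\cite{B15} encodes a persistence diagram as a sequence of functions, and functions can be averaged. A common way to summarize a data set or a probability distribution is therefore to draw many samples of a fixed size and to average their landscapes. The result is stable and easy to estimate~\cite{CFLMRW}, and it has been proposed as a general tool for inverse problems~\cite{BHPW}.

A single landscape determines its diagram. However, statistical procedures see the average, and it is much less clear what the average determines. Bubenik~\cite{B18} recovered a finite family of diagrams from its average landscape under assumptions of connectedness and arithmetic independence, and showed that these assumptions are generic in a topological sense.%
\footnote{Connectedness should be read there as connectedness of the bipartite graph of a diagram. A short bar nested in the long bars of two diagrams can be moved from one to the other without changing the average. Our proofs do not use this result.}
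His argument reads the diagrams from the corners of a piecewise linear function. When the samples come from a density there are no such corners. Moreover, the object that one wants to recover is then the density itself.

In this paper we solve this inverse problem for generic densities. Let $d \geq 2$ and let $U \subset \R^d$ be open and connected. We prove that, outside a meager set, a smooth probability density on $U$ has the following property. \emph{Any Borel probability measure on $\R^d$ with the same degree-zero average landscapes for samples of size two and three is the image of this density under an isometry} (Theorem~\ref{thm:reconstruct}). Nothing is assumed about the competing measure. The same conclusion holds for a generic integrable density and for a generic probability measure (Theorem~\ref{thm:generic}). It follows that the persistence landscape kernel is characteristic, up to isometry, at a generic distribution (Corollary~\ref{cor:characteristic}), and that minimum distance estimation from average landscapes is consistent there (Corollary~\ref{cor:consistent}).

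Some densities do have to be excluded. We give two noncongruent smooth densities which have the same average landscapes for every sample size and in every degree (Theorem~\ref{thm:example}).

Here is the idea of the proof. The average landscapes determine the first two moments of the mass of a ball with random center. The first moment fixes the energy of the density at each frequency. So if we add a faint beam of very high frequency to a density, then every competitor contains a wave with the same spectrum. The second moment records how this wave overlaps with the rest of the competitor. We design a perturbation for which the recorded overlaps nearly attain equality in a chain of sharp inequalities. This forces the competitor's wave to focus at one point. We can then compare the two densities near corresponding points, and these comparisons assemble into an isometry.

As in~\cite{B18}, genericity is topological. The proof gives neither a test for a given density nor a rate of convergence. We do not know whether the result holds for $d=1$, or whether samples of size two suffice.

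\subsubsection*{Related work}

Gromov~\cite{Gromov} showed that the laws of the distance matrices of samples of all sizes determine a metric measure space. The laws of the persistence diagrams of samples were introduced as invariants in~\cite{BGMP} and developed in~\cite{GM}. The inverse theorems of~\cite{SWB} recover a finite metric space from the diagrams of its small subsets, when each diagram is labeled by its subset. We use only first moments, and no labels. In~\cite{BHPW}, average landscapes are used to learn the curvature in a one-parameter family of disks. Limits on what the large-sample behavior of Betti numbers can distinguish are studied in~\cite{VFKS}, and average landscapes are compared with landscapes of mean diagrams in~\cite{ZB}.

The closest precedent for our theorem is due to Boutin and Kemper~\cite{BK}: a generic finite subset of $\R^d$ is determined by its distribution of distances. Their argument is algebraic and concerns a finite-dimensional family. See~\cite{MN} for inverse problems and counterexamples for distance distributions of more general spaces, and~\cite{GSW} for the use of Baire category in uniqueness problems for convex bodies. Our counterexample adapts the classical construction of homometric sets by reflecting one factor of a convolution~\cite{RS}. Beams and decompositions into wave packets are standard in harmonic analysis~\cite{CF}; we prove the simple versions that we need. In Lemma~\ref{lem:labels} we separate signals by arithmetic independence, in the spirit of~\cite{B18}.

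\subsubsection*{Outline of the paper}

Section~\ref{sec:background} fixes definitions and notation, and Section~\ref{sec:example} gives the counterexample. In Section~\ref{sec:moments} we extract two moments from the average landscapes. Section~\ref{sec:bundles} describes waves of high frequency by bundles of lines. In Section~\ref{sec:marking} we construct the perturbation, which is the main step. Section~\ref{sec:reconstruct} contains the reconstruction theorem and its consequences.

\section{Background} \label{sec:background}

\subsection{Average persistence landscapes of random samples}

The \emph{Vietoris--Rips complex} of $x_1,\ldots,x_n \in \R^d$ at scale $t \geq 0$ has a simplex for each set of indices whose points are pairwise at distance at most $t$. Fix a degree and take reduced homology over a field. Let $\beta^{s,t}$ be the rank of the map from scale $s$ to scale $t \geq s$, with $\beta^{s,t}=0$ for $s<0$. The \emph{persistence landscape}~\cite{B15} assigns to $(k,t)$ the length $\lambda(k,t)$ of the interval $\{h \geq 0 : \beta^{t-h,t+h} \geq k\}$. It is $1$-Lipschitz in $t$, and $0 \leq \lambda(k,t) \leq t$ for $t \geq 0$.

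If the points are independent with law $\mu$, then the \emph{average persistence landscape} is
\begin{equation} \label{eq:average}
  \mathbb{E}\,\lambda(k,t) = \int_0^\infty \Prob(\beta^{t-h,t+h} \geq k)\,dh.
\end{equation}
In degree zero we denote it by $\bar\lambda^n_\mu$. In this degree the bars are $[0,\ell_k)$, where $\ell_1 \geq \cdots \geq \ell_{n-1}$ are the edge lengths of a minimum spanning tree. Hence
\begin{equation} \label{eq:degree-zero}
  \bar\lambda^n_\mu(k,t) = \int_t^{2t} \Prob(\ell_k > r)\,dr \qquad (t \geq 0).
\end{equation}
Two measures are \emph{congruent} if an isometry of $\R^d$ carries one to the other. Congruent measures have the same average landscapes.

\subsection{Generic densities}

Throughout, $d \geq 2$ and $U \subset \R^d$ is nonempty, open and connected. The case $U = \R^d$ is allowed. Let $\Dens(U)$ be the set of probability densities that are Schwartz functions and vanish outside $U$. It is closed in the Schwartz space, so it is completely metrizable. For bounded $U$ its topology is the $C^\infty$ topology. We identify a density with its measure.

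A property is \emph{generic} if it holds on a countable intersection of dense open sets. By Baire's theorem such an intersection is dense. For example, some element of $\Dens(U)$ is positive on $U$, and taking convex combinations shows that such elements are dense. Positivity on a compact set is an open condition, so positivity on $U$ is generic.

\subsection{Fourier multipliers and averages over balls}

We use the unitary Fourier transform. We write $\phi(D)$ for the operator with multiplier $\phi(\xi)$, and $H^m$ for the $L^2$ Sobolev spaces. An unmarked norm or inner product is that of $L^2$. The notation $O(\Omega^{-\infty})$ means $O(\Omega^{-N})$ for every $N$. We often write a point of $\R^d$ as $(s,y) \in \R \times \R^{d-1}$, and $e_1=(1,0)$.

For $r \in \R$ let
\begin{equation*}
  A_r g(x) = \int_{\abs{z} \leq 1} g(x+rz)\,dz.
\end{equation*}
Then $A_{-r} = A_r = b(r\abs{D})$, where $b(t) = \int_{\abs{z}\leq 1} e^{itz_1}\,dz$. The asymptotics of Bessel functions give constants $b_0>0$ and $\vartheta$ with
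\begin{equation} \label{eq:bessel}
  b(t) = b_0\, t^{-(d+1)/2}\bigl(\cos(t-\vartheta) + O(1/t)\bigr) \qquad (t \to \infty).
\end{equation}
If all derivatives of $g$ are bounded, then Taylor's theorem gives Pizzetti's expansion
\begin{equation} \label{eq:pizzetti}
  A_r g = \sum_{k=0}^{N} c_k r^{2k} \Delta^k g + O(r^{2N+2}), \qquad c_k>0,
\end{equation}
uniformly on $\R^d$.

We will also use the sharp inequality of Sz.-Nagy~\cite{Nagy}. For $a \in H^1(\R)$,
\begin{equation} \label{eq:nagy}
  \norm{a}_4^2 \leq N(a) := 3^{-1/4}\norm{a}^{3/2}\norm{a'}^{1/2},
\end{equation}
and equality holds for $a(s) = \sech(\beta s)$ with any $\beta>0$.

\section{Noninvertibility} \label{sec:example}

We first show that average landscapes do not determine every smooth density.

\begin{theorem} \label{thm:example}
  There are two noncongruent smooth densities with compact support in $\R^d$ whose average landscapes agree for every sample size and in every degree.
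\end{theorem}

\begin{proof}
  Let $\psi$ be a smooth density supported in the ball of radius $\frac{1}{10}$ about $0$, with mean zero and $\int x_1^3\,\psi \neq 0$. Put $p_1=0$, $p_2=e_1$, $p_3=3e_1$, and
  \begin{equation*}
    f_\pm(x) = \frac13 \sum_{j=1}^3 \psi(\pm(x-p_j)).
  \end{equation*}
  An isometry from $f_+$ to $f_-$ would permute the centers of mass $p_j$ of the three clusters. Their distances are distinct, so it would fix each of them, and hence preserve the coordinate $x_1$. This is impossible, since the third moments of $x_1$ on the first cluster have opposite signs.

  A sample from $f_\pm$ consists of clusters $p_j \pm Y_j$, where the $Y_j$ are random lists of points. Condition on the set $S$ of those $j$ for which $Y_j$ is nonempty. The lists $(Y_j)_{j \in S}$ are then exchangeable. By \eqref{eq:average} it suffices, for fixed $0 \leq s \leq t$, to couple the two samples so that their ranks $\beta^{s,t}$ agree. For distinct $j,l \in S$ let $I_{jl}$ be the closed interval of radius $\frac15$ about $\abs{p_j-p_l}$. At a scale of at least $\frac15$ each cluster spans a simplex. If this scale lies in no $I_{jl}$, then any two clusters are completely joined or not joined at all, so every component is a cone.

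  Suppose that $t$ lies in no $I_{jl}$. Use the same lists for both samples. The complexes at scale $t$ agree, which settles degree zero. In positive degrees both ranks vanish if $t \geq \frac15$. If $t<\frac15$, then the complexes also agree at scale $s$.

  Now suppose that $t \in I_{jl}$. Exchange $Y_j$ and $Y_l$ in the sample from $f_-$. Then $x \mapsto p_j+p_l-x$ is an isometry between the unions of clusters $j$ and $l$ in the two samples. The number of components at scale $t$ depends only on which pairs of clusters are joined by some edge, so it is the same for both. In positive degrees both ranks vanish unless $s \in I_{jl}$, because otherwise the map factors through a scale at which all components are cones. For scales in $I_{jl}$, the remaining cluster, if present, is completely joined to none, one or both of the other two, and it has no other edges to them. In the first two cases deleting it does not change homology in positive degrees. In the third case the complex is a cone. So the ranks agree.
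\end{proof}

\section{Moments of the mass of a ball} \label{sec:moments}

In this section we isolate the information that we will use. For a Borel probability measure $\mu$ on $\R^d$ and $k=1,2$, let
\begin{equation*}
  M^\mu_k(r) = \int \mu(\{y : \abs{x-y} \leq r\})^k \,d\mu(x).
\end{equation*}
For independent points with law $\mu$, these are the distribution functions of $\abs{x_1-x_2}$ and of $\max(\abs{x_1-x_2},\abs{x_1-x_3})$.

\begin{definition}
  A \emph{twin} of $\mu$ is a Borel probability measure on $\R^d$ with the same functions $M_1$ and $M_2$. Say that $\mu$ is \emph{rigid} if all of its twins are congruent to it.
\end{definition}

\begin{lemma} \label{lem:moments}
  If $\bar\lambda^n_\nu = \bar\lambda^n_\mu$ for $n=2,3$, then $\nu$ is a twin of $\mu$.
\end{lemma}

\begin{proof}
  By \eqref{eq:degree-zero},
  \begin{equation} \label{eq:dyadic}
    \int_0^t \Prob(\ell_k>r)\,dr = \sum_{j \geq 1} \bar\lambda^n_\mu(k,2^{-j}t),
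  \end{equation}
  so $\bar\lambda^n_\mu$ determines the law of each $\ell_k$. For $n=2$ this gives $M_1$. For $n=3$, let $T(r)$ be the probability that all three distances are at most $r$. By inclusion and exclusion, $\Prob(\ell_1 \leq r) = 3M_2-2T$ and $\Prob(\ell_2 \leq r) = 3M_1-3M_2+T$. Therefore
  \begin{equation} \label{eq:second-moment}
    3M_2(r) = 6M_1(r) - \Prob(\ell_1 \leq r) - 2\,\Prob(\ell_2 \leq r). \qedhere
  \end{equation}
\end{proof}

\begin{lemma} \label{lem:spectrum}
  Every twin of $f \in \Dens(U)$ has a density $g$, and $\norm{\phi(\abs{D})g} = \norm{\phi(\abs{D})f}$ for each Borel function $\phi$ of polynomial growth. In particular, $g$ has the same Sobolev norms as $f$. It is smooth, and it tends to zero at infinity along with all of its derivatives.
\end{lemma}

\begin{proof}
  For any probability measure $\nu$ and any $t>0$,
  \begin{equation*}
    \int e^{-t\abs{\xi}^2}\abs{\hat\nu(\xi)}^2\,d\xi = (4\pi t)^{-d/2}\iint e^{-\abs{x-y}^2/4t}\,d\nu(x)\,d\nu(y).
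  \end{equation*}
  The right side depends only on $M_1^\nu$. By uniqueness of the Laplace transform, so does the image of $\abs{\hat\nu}^2\,d\xi$ under $\xi \mapsto \abs{\xi}$. Now apply Plancherel's theorem and the Sobolev embedding theorem.
\end{proof}

\begin{lemma} \label{lem:compact}
  Suppose that $M_k^{\mu_n}(r) \to M_k^\mu(r)$ for $k=1,2$ and all but countably many $r$. Then, after translating each $\mu_n$, a subsequence converges weakly to a twin of $\mu$.
\end{lemma}

\begin{proof}
  The laws with distribution functions $M_1^{\mu_n}$ are tight. Choose $r_0$ with $M_1^{\mu_n}(r_0)>\frac12$ for all $n$. After a translation, the ball of radius $r_0$ about $0$ has $\mu_n$-mass greater than $\frac12$. Then $\mu_n(\abs{x}>r+r_0) \leq 2(1-M_1^{\mu_n}(r))$, so the $\mu_n$ are tight. The functions $M_k$ are distribution functions of continuous functions of the sample, so every weak limit is a twin of $\mu$.
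\end{proof}

\section{Bundles of lines} \label{sec:bundles}

In this section we replace a wave of high frequency by a family of functions on lines. We then give a condition which forces these lines to pass near a common point.

\subsection{Bundles and pencils}

For a function $a$ on $\R$, put $\tau_r a(s) = \frac12(a(s+r)+a(s-r))$.

\begin{definition}
  A \emph{bundle} $\alpha$ consists of a $\sigma$-finite measure space $Z$, a measurable family of lines $s \mapsto y_z+s\theta_z$ in $\R^d$ with $\abs{\theta_z}=1$, and a complex function $\alpha_z(s)$ in $L^2(Z \times \R)$. For a bounded Borel function $\phi$ on $\R^d$, let
  \begin{equation*}
    B_r(\alpha,\phi) = \int_Z\int_\R \tau_r\alpha_z(s)\,\overline{\alpha_z(s)}\,\phi(y_z+s\theta_z)\,ds\,dz.
  \end{equation*}
  The \emph{intensity} of $\alpha$ is the positive measure $\nu_\alpha$ on $\R^d$ with $\int\phi\,d\nu_\alpha = B_0(\alpha,\phi)$. The \emph{spectrum} of $\alpha$ is the measure on $\R$ with density $\int_Z \abs{\hat\alpha_z(\sigma)}^2\,dz$.
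\end{definition}

Both measures have total mass $\norm{\alpha}^2$, and the moment of order $2j$ of the spectrum is $\norm{\partial_s^j\alpha}^2$. When we say that spectra \emph{converge}, we mean that they converge weakly and that all of their moments converge. This convergence is metrizable, and it implies convergence of the integrals of continuous functions of polynomial growth.

\begin{definition}
  Let $a \in C_c^\infty(\R)$ be real, let $x \in \R^d$, and let $\pi$ be a probability measure on $S^{d-1}$. The \emph{pencil} $[a,x,\pi]$ is the bundle with $Z = (S^{d-1},\pi)$, lines $s \mapsto x+s\theta$, and the function $a$ on every line. We write $[a,x]$ if $\pi$ is the point mass at $e_1$. The \emph{spectrum of $a$} is $\abs{\hat a}^2\,d\sigma$. Call $a$ a \emph{profile} if $a \neq 0$ and $\hat a \geq 0$.
\end{definition}

Note that a profile is even and has $a(0)>0$.

\subsection{The bundle of a wave}

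\begin{lemma} \label{lem:packets}
  Let $\Omega \geq 1$ and let $h \in L^2(\R^d)$ have Fourier support in $\Omega/2 \leq \abs{\xi} \leq 2\Omega$. There is a bundle $\alpha$ with the following properties, where $C$ depends only on $d$.
  \begin{enumerate}
  \item Its spectrum is obtained from the image of $\abs{\hat h}^2\,d\xi$ under $\xi \mapsto \abs{\xi}-\Omega$ by moving mass a distance of at most $C\Omega^{-1/3}$.
  \item For all $r \in \R$ and all $\phi$ with $(1+\abs{\zeta})\hat\phi \in L^1$,
    \begin{equation*}
      \bigl\lvert \langle \phi\cos(r(\abs{D}-\Omega))h,\,h\rangle - B_r(\alpha,\phi) \bigr\rvert
      \leq C\Omega^{-1/3}\norm{h}^2\int(\abs{r}+\abs{\zeta})\abs{\hat\phi(\zeta)}\,d\zeta.
    \end{equation*}
  \end{enumerate}
\end{lemma}

\begin{proof}
  For $\theta \in S^{d-1}$ let
  \begin{equation*}
    \chi_\theta(\xi) = c_\Omega \max\bigl(0,\,1-\Omega^{2/3}\bigl\lvert \xi/\abs{\xi}-\theta\bigr\rvert\bigr),
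  \end{equation*}
  where $c_\Omega$ is chosen so that $\int\chi_\theta(\xi)^2\,d\theta = 1$. Put $h_\theta = \chi_\theta(D)h$. Let $Z$ be the set of pairs $z=(\theta,y)$ with $y \perp \theta$, with measure $dy\,d\theta$. On the line $y+s\theta$ let $\alpha_z(s) = e^{-i\Omega s}h_\theta(y+s\theta)$.

  By Plancherel's theorem, the spectrum of $\alpha$ is the image of $\chi_\theta^2\abs{\hat h}^2\,d\xi\,d\theta$ under $\xi\cdot\theta-\Omega$. On the support of this measure,
  \begin{equation} \label{eq:flat}
    0 \leq \abs{\xi}-\xi\cdot\theta \leq \Omega^{-1/3}.
  \end{equation}
  This proves (1).

  For $\xi$ and $\xi'$ in the support of $\hat h$, the functions $\theta \mapsto \chi_\theta(\xi)$ and $\theta \mapsto \chi_\theta(\xi')$ are unit vectors in $L^2(S^{d-1})$ at distance at most $C\Omega^{-1/3}\abs{\xi-\xi'}$. So their inner product differs from $1$ by at most this amount. Put $k = \cos(r(\abs{D}-\Omega))h$. Writing multiplication by $\phi$ as convolution with $\hat\phi$ and using Young's inequality, we get
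  \begin{equation*}
    \Bigl\lvert \langle \phi k,h\rangle - \int\langle \phi\,\chi_\theta(D)k,\,h_\theta\rangle\,d\theta \Bigr\rvert \leq C\Omega^{-1/3}\norm{h}^2\int\abs{\zeta}\abs{\hat\phi(\zeta)}\,d\zeta.
  \end{equation*}
  On the other hand, $B_r(\alpha,\phi) = \int\langle\phi\cos(r(\theta\cdot D-\Omega))h_\theta,\,h_\theta\rangle\,d\theta$. By \eqref{eq:flat}, the two integrals over $\theta$ differ by at most $\abs{r}\Omega^{-1/3}\norm{\phi}_\infty\norm{h}^2$.
\end{proof}

\subsection{Concentration of a bundle} \label{sec:concentration}

Let $G$ be the convolution kernel on $\R^d$ with multiplier $c(1+\abs{\xi}^2)^{-d}$. This Bessel kernel is a positive mixture of Gaussians. It is continuous, radially decreasing and exponentially decaying. Put $\bar G(y) = \int G(s,y)\,ds$, and choose $c>0$ so that $\bar G(0)=1$. Then $\bar G$ is radial, $0 \leq \bar G \leq 1$, and $\bar G$ tends to zero at infinity.

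For $\omega \geq 1$ let $G_\omega(x) = \omega\,G(\omega x)$. This is the reproducing kernel of $H^d(\R^d)$ with the Hilbert norm
\begin{equation*}
  \norm{u}_\omega^2 = c^{-1}\omega^{d-1}\int(1+\abs{\xi}^2/\omega^2)^d\,\abs{\hat u(\xi)}^2\,d\xi.
\end{equation*}
So for every finite measure $\nu$,
\begin{equation} \label{eq:reproducing}
  \int u\,d\nu = \langle u, G_\omega*\nu\rangle_\omega, \qquad \norm{u}_\infty \leq (\omega\,G(0))^{1/2}\norm{u}_\omega.
\end{equation}

Suppose that $\nu$ has density $\abs{a(s)}^2$ on a single line. The integral of $G_\omega$ along a line through $0$ is $1$, so $\norm{G_\omega*\nu}_\omega^2 = \int G_\omega*\nu\,d\nu \leq \norm{a}_4^4$. For a bundle $\alpha$, the triangle inequality, \eqref{eq:nagy} and H\"older's inequality now give
\begin{equation} \label{eq:energy}
  \norm{G_\omega*\nu_\alpha}_\omega \leq \int_Z\norm{\alpha_z}_4^2\,dz \leq N(\alpha) := 3^{-1/4}\norm{\alpha}^{3/2}\norm{\partial_s\alpha}^{1/2}.
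\end{equation}
The right side depends only on the spectrum of $\alpha$.

The next lemma says that a bundle which is as concentrated at a point as its spectrum allows is close to a pencil.

\begin{lemma} \label{lem:focus}
  Let $\alpha^n$ be bundles whose spectra converge to that of a profile $a$. Suppose that $\omega_n \to \infty$ and that $x_n \in \R^d$ satisfy
  \begin{equation*}
    \liminf_n\,(G_{\omega_n}*\nu_{\alpha^n})(x_n) \geq a(0)^2.
  \end{equation*}
  Then there are probability measures $\pi_n$ on $S^{d-1}$ such that
  \begin{equation*}
    B_r(\alpha^n,\phi_n) - B_r([a,x_n,\pi_n],\phi_n) \to 0
  \end{equation*}
  for every $r$ and every uniformly bounded, uniformly Lipschitz sequence $\phi_n$.
\end{lemma}

\begin{proof}
  We omit the index $n$. Shift the parameter on each line so that $y_z$ is its nearest point to $x$. This changes neither $B_r$ nor the spectrum. Let $\rho_z = \abs{y_z-x}$. Since
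  $\bigl\lvert\abs{\alpha_z(s)}^2-\abs{\alpha_z(0)}^2\bigr\rvert \leq 2\abs{s}^{1/2}\norm{\alpha_z}_{H^1}^2$, we have
  \begin{equation} \label{eq:at-point}
    (G_\omega*\nu_\alpha)(x) = \int_Z\abs{\alpha_z(0)}^2\,\bar G(\omega\rho_z)\,dz + O(\omega^{-1/2}).
  \end{equation}

  For $0<\kappa\leq1$ let $a_\kappa(s) = a(s)+\kappa e^{-\abs{s}}$. Then $\hat a_\kappa$ is positive and bounded uniformly in $\kappa$, and $1/\hat a_\kappa$ is continuous with at most quadratic growth. Consider the Hilbert norm
  \begin{equation*}
    \norm{v}_{(\kappa)}^2 = (2\pi)^{-1/2}\int\abs{\hat v}^2/\hat a_\kappa,
  \end{equation*}
  for which $\langle v,a_\kappa\rangle_{(\kappa)} = v(0)$. By Pythagoras' theorem,
  \begin{equation} \label{eq:pythagoras}
    \int_Z\Bigl\lVert\alpha_z-\frac{\alpha_z(0)}{a_\kappa(0)}a_\kappa\Bigr\rVert_{(\kappa)}^2dz
    = \int_Z\norm{\alpha_z}_{(\kappa)}^2\,dz - \frac{1}{a(0)+\kappa}\int_Z\abs{\alpha_z(0)}^2\,dz.
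  \end{equation}
  The first term on the right converges to $(2\pi)^{-1/2}\int\hat a^2/\hat a_\kappa$, which is at most $a(0)$. The left side is nonnegative and $\kappa$ is arbitrary, so $\limsup\int_Z\abs{\alpha_z(0)}^2\,dz \leq a(0)^2$. Put $c_z = \alpha_z(0)/a(0)$. Comparing with \eqref{eq:at-point} and the hypothesis, we find that
  \begin{equation*}
    \int_Z\abs{c_z}^2\,dz \to 1 \qquad\text{and}\qquad \int_Z\abs{c_z}^2\bigl(1-\bar G(\omega\rho_z)\bigr)\,dz \to 0.
  \end{equation*}

  By the first limit, the upper limit of \eqref{eq:pythagoras} is at most $a(0)-a(0)^2/(a(0)+\kappa) \leq \kappa$. The $L^2$ norm is at most a fixed multiple of $\norm{\cdot}_{(\kappa)}$. Letting $\kappa \to 0$, we get $\int_Z\norm{\alpha_z-c_za}^2\,dz \to 0$. By the second limit, the lines with $\rho_z>\omega^{-1/2}$ have mass $o(1)$ for the measure $\abs{c_z}^2\,dz$. So in $B_r(\alpha,\phi)$ we may replace $\alpha_z$ by $c_za$, and then $y_z$ by $x$, with error $o(1)$. Let $\pi$ be the normalized image of $\abs{c_z}^2\,dz$ under $z \mapsto \theta_z$.
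\end{proof}

\section{Marking a point of a density} \label{sec:marking}

In this section we perturb a density so that one of its points has a counterpart in every twin.

\subsection{Beams}

We begin by showing what the second moment reveals about a pair of faint beams.

\begin{lemma} \label{lem:beams}
  Let $F \in \Dens(U)$ be positive on $U$, and let $V \subset U$ be a compact neighborhood of the segment $[-L,L]e_1$. Let $a_1,a_2$ be real smooth functions supported in $[-L,L]$, and let $m \geq d+2$. For large $\Omega$ there are $f_\Omega \in \Dens(U)$ with the following properties as $\Omega \to \infty$.
  \begin{enumerate}
  \item The difference $f_\Omega-F$ is supported in $V$ and tends to zero in $C^m$.
  \item For any choice of twins $g_\Omega$ of $f_\Omega$, and for $j=1,2$, there are bundles $\alpha^j_\Omega$ whose spectra converge to that of $a_j$, such that for every $r \in \R$,
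    \begin{equation*}
      B_r(\alpha^j_\Omega,A_rg_\Omega) \to B_r([a_j,0],A_rF).
    \end{equation*}
  \end{enumerate}
\end{lemma}

\begin{proof}
  Choose a real $\psi \in C_c^\infty(\R^{d-1})$ with $\int\psi=0$ and $\norm{\psi}=1$. Let $\psi_\Omega(y) = \Omega^{(d-1)/8}\psi(\Omega^{1/4}y)$ and $\eta = \Omega^{-m-d}$. Define
  \begin{equation*}
    h_j(s,y) = \sqrt2\cos(j\Omega s)\,a_j(s)\,\psi_\Omega(y), \qquad f_\Omega = F+\eta(h_1+h_2).
  \end{equation*}
  For large $\Omega$ this is a density, and (1) holds.

  \emph{Step 1: decomposition of a twin.}
  The Fourier transform of $e^{ij\Omega s}a_j\psi_\Omega$ is $\hat a_j(\xi_1-j\Omega)\hat\psi_\Omega(\xi')$. Up to an error $O(\Omega^{-\infty})$ in every Sobolev norm, it is supported where $\abs{\xi_1-j\Omega} \leq \frac12\Omega^{1/10}$ and $\abs{\xi'} \leq \Omega^{1/3}$. There $\abs{\xi} = \xi_1+O(\Omega^{-1/3})$. In particular, in $L^2$,
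  \begin{equation} \label{eq:propagate}
    \cos(r(\abs{D}-j\Omega))h_j = \sqrt2\cos(j\Omega s)\,\tau_ra_j(s)\,\psi_\Omega(y) + o(1).
  \end{equation}

  Let $g$ be any twin of $f_\Omega$, possibly $f_\Omega$ itself. Write
  \begin{equation*}
    g = g_0+\eta k_1+\eta k_2+e,
  \end{equation*}
  where $g_0$ is the part of $g$ with frequencies $\abs{\xi} \leq \Omega^{1/10}$, and $\eta k_j$ is the part with $\bigl\lvert\abs{\xi}-j\Omega\bigr\rvert \leq \Omega^{1/10}$. All of these functions are real. For $g=f_\Omega$ we have $g_0 = F+O(\Omega^{-\infty})$ and $k_j = h_j+O(\Omega^{-\infty})$ in every Sobolev norm. So the following statements hold for $f_\Omega$, and by Lemma~\ref{lem:spectrum} they hold for every twin. The function $g_0$ is bounded in $H^m$. The remainder $e$ is $O(\Omega^{-\infty})$ in $H^m$. The image of $\abs{\hat k_j}^2\,d\xi$ under $\abs{\xi}-j\Omega$ converges to the spectrum of $a_j$. It follows that $\norm{k_j}_\infty = O(\Omega^{d/2})$ and $\norm{g-g_0}_\infty \to 0$.

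  \emph{Step 2: expansion of the second moment.}
  We have $M_2^g(r) = r^{2d}\int g\,(A_rg)^2$. Expand this cubic expression. Terms containing $e$ are $O(\Omega^{-\infty})$. Terms formed from $g_0,g_0,k_j$ or from $g_0,k_1,k_2$ vanish, because their frequencies cannot sum to zero. Terms with three factors $k_j$ are $O(\eta^3\Omega^{d/2})$. Thus
  \begin{equation*}
    r^{-2d}M_2^g(r) = \int g_0(A_rg_0)^2 + \eta^2\sum_{j=1}^2\Bigl(2\int k_j\,(A_rk_j)\,(A_rg_0) + \int g_0(A_rk_j)^2\Bigr) + O(\eta^3\Omega^{d/2}).
  \end{equation*}
  Let $r$ range over a compact subset of $(0,\infty)$. By \eqref{eq:bessel}, in $L^2$,
  \begin{equation*}
    A_rk_j = b_0\,(j\Omega r)^{-(d+1)/2}\bigl(\cos(r\abs{D}-\vartheta)k_j+o(1)\bigr).
  \end{equation*}
  In particular, $\int g_0(A_rk_j)^2 = O(\Omega^{-d-1})$. Define
  \begin{equation*}
    Q_j^g(r) = \bigl\langle (A_rg_0)\,e^{ir(\abs{D}-j\Omega)}k_j,\;k_j\bigr\rangle.
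  \end{equation*}
  Since $\eta\,\Omega^{d+1/2} \to 0$, we obtain, uniformly in $r$,
  \begin{multline} \label{eq:expansion}
    \frac{(\Omega r)^{(d+1)/2}}{2b_0\eta^2}\Bigl(r^{-2d}M_2^g(r)-\int g_0(A_rg_0)^2\Bigr) \\
    = \sum_{j=1}^2 j^{-(d+1)/2}\re\bigl(e^{i(j\Omega r-\vartheta)}Q^g_j(r)\bigr)+o(1).
  \end{multline}

  \emph{Step 3: comparison of the twins.}
  The functions $Q_j^g$ are uniformly bounded and uniformly Lipschitz on $\R$, because $\norm{k_j}$, $\norm{(\abs{D}-j\Omega)k_j}$ and $\norm{g_0}_{C^1}$ are bounded. Multiply \eqref{eq:expansion} by $\varphi(r)e^{-i(j\Omega r-\vartheta)}$, where $\varphi \in C_c^\infty(0,\infty)$, and integrate. One integration by parts shows that the right side gives $\frac12j^{-(d+1)/2}\int\varphi\,Q_j^g+o(1)$. The $N$th derivative in $r$ of $\int g_0(A_rg_0)^2$ is $O(\Omega^{N/10})$. By repeated integration by parts, this term contributes $O(\Omega^{-\infty})$. The remaining term is the same for $g_\Omega$ and $f_\Omega$.

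  Hence $Q_j^{g_\Omega}-Q_j^{f_\Omega}$ tends to zero as a distribution on $(0,\infty)$. By the Lipschitz bound, it tends to zero at each $r \geq 0$. Now
  \begin{equation*}
    \re Q_j^g(r) = \bigl\langle (A_rg_0)\cos(r(\abs{D}-j\Omega))k_j,\;k_j\bigr\rangle
  \end{equation*}
  is even in $r$. For $g=f_\Omega$, equation \eqref{eq:propagate} shows that it converges to
  \begin{equation*}
    \int a_j(s)\,\tau_ra_j(s)\,A_rF(se_1)\,ds = B_r([a_j,0],A_rF).
  \end{equation*}
  So it has the same limit for $g=g_\Omega$. Finally, replace $g_0$ by $g_\Omega$, which is bounded in $H^m$, and apply Lemma~\ref{lem:packets} to $k_j$ at frequency $j\Omega$.
\end{proof}

\subsection{Matching pencils}

We now combine two beams with a thin ridge. The first beam is short and lies along the ridge. It forces the counterpart of the ridge in a twin to be close to a smoothed probability measure. The second beam overlaps the ridge as much as its spectrum then allows, so its counterpart has to focus.

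\begin{proposition} \label{prop:marking}
  Let $x+[-L,L]e_1 \subset U$, let $a$ be a profile supported in $[-L,L]$, let $I \subset \R$ be finite, and let $\delta>0$. Let $\mathcal{O}$ be the set of $f \in \Dens(U)$ such that for every twin $g$ of $f$ there are $x'$ and $\pi$ with
  \begin{equation} \label{eq:match}
    \bigl\lvert B_r([a,x',\pi],A_rg)-B_r([a,x],A_rf)\bigr\rvert<\delta \quad\text{for all } r \in I.
  \end{equation}
  Then $\mathcal{O}$ is open and dense in $\Dens(U)$.
\end{proposition}

\begin{proof}
  Call a twin \emph{bad} if there are no such $x'$ and $\pi$. Translates of bad twins are bad. Suppose that $f_n \to f$ and that $g_n$ is a bad twin of $f_n$. By Lemma~\ref{lem:compact} we may assume that $g_n$ converges weakly to a twin $g$ of $f$. By Lemma~\ref{lem:spectrum} the $g_n$ are bounded in $C^1$, so they converge locally uniformly. Any $x'$ and $\pi$ satisfying \eqref{eq:match} for $g$ would then do so for $g_n$ when $n$ is large. So $g$ is bad. This proves that $\mathcal{O}$ is open.

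  Suppose that $\mathcal{O}$ is not dense. We may assume that $x=0$. Let $V \subset U$ be a compact neighborhood of the segment. There are then $f_0 \in \Dens(U)$, positive on $U$, and $m \geq d+2$ with the following property: if $f \in \Dens(U)$, and $f-f_0$ is supported in $V$ and is small enough in $C^m$, then $f$ has a bad twin. Fix a bad twin for each such $f$.

  \emph{Step 1: the ridge.}
  Let $K=m+2$. For a function $X$ of $r$ consider the finite difference
  \begin{equation*}
    \nabla_\omega X = \sum_{l=-K}^K(-1)^l\binom{2K}{K+l}X(l/\omega).
  \end{equation*}
  It satisfies $\abs{\nabla_\omega X} \leq \omega^{-2K}\sup\abs{X^{(2K)}}$. Applying it to $r \mapsto A_r$ gives the operator
  \begin{equation*}
    \Phi_\omega = \Phi(\abs{D}/\omega), \qquad\text{where}\quad \Phi(t) = \int_{\abs{z}\leq1}(2-2\cos tz_1)^K\,dz.
  \end{equation*}
  The function $\Phi$ is bounded and continuous, and it is positive for $t>0$.

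  Give $H^d(\R^{d-1})$ the norm $\norm{q}_*^2 = c^{-1}\int(1+\abs{\xi'}^2)^d\abs{\hat q}^2$. Its reproducing kernel is $\bar G$, so evaluation at $0$ has norm $1$. The operator $\Phi(\abs{D})$ on this space is bounded, self-adjoint and injective, so it has dense range. Since $d-1 \geq 1$, the test functions with integral zero are dense as well. So we can choose a real $v \in C_c^\infty(\R^{d-1})$ with $\int v=0$ such that $q = \Phi(\abs{D})v$ has $\norm{q}_*=1$ and $q(0)$ is as close to $1$ as we wish.

  Fix such a $v$, and a real smooth function $p$ supported in $[-L,L]$ with $\norm{p}=1$. We will specify them in Step~4. Put
  \begin{equation*}
    u_\omega(s,y) = p(s)^2\,v(\omega y), \qquad \eps = \omega^{-m-1}, \qquad F_\omega = f_0+\eps u_\omega.
  \end{equation*}
  For large $\omega$, the function $F_\omega$ lies in $\Dens(U)$ and is positive on $U$. The difference $F_\omega-f_0$ is supported in $V$ and tends to zero in $C^m$. Rescaling $\xi'$ and using dominated convergence, we get
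  \begin{equation} \label{eq:ridge}
    \norm{u_\omega}_\omega = O(1), \qquad \norm{\Phi_\omega u_\omega}_\omega \to \norm{p}_4^2, \qquad \Phi_\omega u_\omega(s,0) \to q(0)\,p(s)^2,
  \end{equation}
  where the last limit is uniform in $s$.

  Apply Lemma~\ref{lem:beams} to $F_\omega$, with $a_1=p$ and $a_2=a$ and with the chosen bad twins. Take $\Omega$ large enough in terms of $\omega$. For each large $\omega$ we obtain a density $f$, a bad twin $g$ of $f$, and bundles $\alpha^1$ and $\alpha^2$, with the following properties as $\omega \to \infty$. The difference $f-F_\omega$ is supported in $V$ and is $o(\eps)$ both in $C^m$ and in the norm $\norm{\cdot}_\omega$. The spectrum of $\alpha^j$ converges to that of $a_j$. Finally,
  \begin{equation} \label{eq:readings}
    B_r(\alpha^j,A_rg) = B_r([a_j,0],A_rF_\omega)+o(\eps) \quad\text{for } r \in I\cup\{l/\omega : \abs{l} \leq K\}.
  \end{equation}
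  Let $\nu_j$ be the intensity of $\alpha^j$.

  \emph{Step 2: the ridge in the twin.}
  Write $g = g^\flat+\eps g^\sharp$, where $g^\flat$ is the part with frequencies $\abs{\xi} \leq \omega^{1/2}$. Put $W = \Phi_\omega g^\sharp$. The part of $f_0$ with $\abs{\xi}>\omega^{1/2}$ is $O(\omega^{-\infty})$ in $H^d$. So Lemma~\ref{lem:spectrum} and \eqref{eq:ridge} give
  \begin{equation} \label{eq:W-norm}
    \norm{g^\sharp}_\omega = O(1), \qquad \limsup\norm{W}_\omega \leq \norm{p}_4^2.
  \end{equation}

  Apply $\nabla_\omega$ to \eqref{eq:readings}, starting with the left side. Since $g$ is bounded in $H^m$, the derivatives of $g^\flat$ of order $i$ are $O(\omega^{i/2})$. The norms $\norm{\partial_s^i\alpha^j}$ are bounded. Hence the derivative of order $2K$ of $r \mapsto B_r(\alpha^j,A_rg^\flat)$ is $O(\omega^K)$, and its finite difference is $O(\omega^{-K}) = o(\eps)$. For $\abs{r} \leq K/\omega$ we have $\norm{\tau_r\alpha^j-\alpha^j} = O(\omega^{-1})$, while $\norm{g^\sharp}_\infty = O(\omega^{1/2})$ by \eqref{eq:reproducing}. Therefore
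  \begin{equation*}
    B_r(\alpha^j,A_rg^\sharp) = \int A_rg^\sharp\,d\nu_j+O(\omega^{-1/2}).
  \end{equation*}
  So the left side gives $\eps\int W\,d\nu_j+o(\eps)$.

  On the right side, $f_0$ contributes $O(\omega^{-2K})$. Since $u_\omega$ is bounded, $\eps u_\omega$ contributes $\eps\int a_j(s)^2\,\Phi_\omega u_\omega(s,0)\,ds+o(\eps)$. Using \eqref{eq:ridge}, we conclude that
  \begin{equation} \label{eq:overlaps}
    \int W\,d\nu_1 \to q(0)\norm{p}_4^4, \qquad \int W\,d\nu_2 \to q(0)\int a^2p^2.
  \end{equation}

  \emph{Step 3: a point of concentration.}
  By \eqref{eq:energy}, $\limsup\norm{G_\omega*\nu_j}_\omega \leq N(a_j)$. Expand the square below and use \eqref{eq:reproducing}, \eqref{eq:W-norm} and \eqref{eq:overlaps}. This gives
  \begin{equation*}
    \limsup\norm{W-G_\omega*\nu_1}_\omega^2 \leq \gamma^2 := \bigl(N(p)^2-\norm{p}_4^4\bigr)+2\bigl(1-q(0)\bigr)\norm{p}_4^4.
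  \end{equation*}
  Consequently,
  \begin{equation*}
    \int G_\omega*\nu_2\,d\nu_1 = \langle G_\omega*\nu_1,G_\omega*\nu_2\rangle_\omega \geq \int W\,d\nu_2-\gamma N(a)-o(1).
  \end{equation*}
  The measure $\nu_1$ is positive and its mass tends to $1$. So there are points $x_\omega$ with
  \begin{equation} \label{eq:concentration}
    \liminf\,(G_\omega*\nu_2)(x_\omega) \geq q(0)\int a^2p^2-\gamma N(a).
  \end{equation}

  \emph{Step 4: conclusion.}
  Fix a smooth cutoff $\chi$ which is supported in $[-L,L]$ and equals $1$ near $0$. Let $p$ be $\chi(s)\sech(\beta s)$, normalized in $L^2$. As $\beta \to \infty$ we have $\int a^2p^2 \to a(0)^2$. Also $N(p)^2-\norm{p}_4^4 \to 0$, because $\sech(\beta s)$ gives equality in \eqref{eq:nagy} and the cutoff changes it in $H^1$ by an amount that is exponentially small in $\beta$. Choosing first $\beta$ and then $v$, we can bring the right side of \eqref{eq:concentration} arbitrarily close to $a(0)^2$.

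  A diagonal argument now gives densities $f_n \to f_0$ in $H^m$, bad twins $g_n$ of $f_n$, and bundles $\alpha^n$, numbers $\omega_n$ and points $x_n$ which satisfy the hypotheses of Lemma~\ref{lem:focus}. By \eqref{eq:readings} we can also arrange that
  \begin{equation*}
    B_r(\alpha^n,A_rg_n)-B_r([a,0],A_rf_n) \to 0 \quad\text{for } r \in I.
  \end{equation*}
  The functions $A_rg_n$ are bounded in $C^1$. By Lemma~\ref{lem:focus}, the pencil $[a,x_n,\pi_n]$ satisfies \eqref{eq:match} for large $n$. This contradicts the badness of $g_n$.
\end{proof}

\begin{corollary} \label{cor:exact}
  A generic $f \in \Dens(U)$ is positive on $U$ and has the following property. Let $g$ be a twin of $f$, let $L>0$ be rational with $x+[-L,L]e_1 \subset U$, and let $a$ be a profile supported in $[-L,L]$. Then there are $x'$ and $\pi$ with
  \begin{equation} \label{eq:exact}
    B_r([a,x',\pi],A_rg) = B_r([a,x],A_rf) \quad\text{for all } r \in \R.
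  \end{equation}
  The point $x'$ lies in a compact set which does not depend on $a$.
\end{corollary}

\begin{proof}
  For each rational $L$, choose a countable set of admissible pairs $(x,a)$ which is dense among all such pairs in the metric of $\R^d \times L^2(\R)$. Intersect the sets $\mathcal{O}$ for these pairs, for all finite $I \subset \Q$ and for all rational $\delta>0$. Let $f$ lie in this intersection and be positive on $U$.

  Given $g$, $L$, $x$ and $a$, take chosen pairs $(x_n,a_n) \to (x,a)$, finite sets $I_n$ increasing to $\Q$, and $\delta_n \to 0$. We obtain $x_n'$ and $\pi_n$ as in \eqref{eq:match}. Let $f_{\min}>0$ be the minimum of $f$ on the segment $x+[-L,L]e_1$. The case $r=0$ shows that, for large $n$, the point $x_n'$ is within distance $L$ of the compact set $\{g \geq f_{\min}/2\}$. So a subsequence of $(x_n',\pi_n)$ converges. Its limit satisfies \eqref{eq:exact} for rational $r$, and hence for all $r$.
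\end{proof}

\section{Reconstruction of a density from its average persistence landscapes} \label{sec:reconstruct}

In this section we turn the matching of pencils into an isometry. For a smooth function $f$, call the sequence
\begin{equation*}
  Jf(x) = \bigl(f(x),\Delta f(x),\Delta^2f(x),\ldots\bigr)
\end{equation*}
the \emph{label} of $x$.

\subsection{Labels of points}

\begin{lemma} \label{lem:labels}
  Let $f$ be as in Corollary~\ref{cor:exact} and let $g$ be a twin of $f$. For every $x \in U$ there is an $x' \in \R^d$ with $Jg(x') = Jf(x)$.
\end{lemma}

\begin{proof}
  Fix a rational $L>0$ with $x+[-L,L]e_1 \subset U$. Let $s_1,s_2,\ldots$ be dense in $(0,L)$ and linearly independent over $\Q$. Put $S_N = \{\pm s_1,\ldots,\pm s_N\}$. The measure $2N\delta_0+\sum_{s \in S_N}\delta_s$ has nonnegative Fourier transform. Let $a$ be its convolution with $\eps^{-1/2}a_0(\cdot/\eps)$, where $a_0$ is a profile with $\norm{a_0}=1$. For small $\eps$, this is a profile supported in $[-L,L]$.

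  Let $s,t \in S_N$ with $t \neq \pm s$, and let $r=s-t$. By independence, the only ordered pairs in $S_N\cup\{0\}$ with difference $r$ are $(s,t)$ and $(-t,-s)$. So as $\eps \to 0$, the function $a\,\tau_ra$ converges weakly to $\frac12(\delta_s+\delta_{-s}+\delta_t+\delta_{-t})$.

  Apply Corollary~\ref{cor:exact} to these profiles. Let $\eps \to 0$ and then $N \to \infty$, along subsequences for which $(x',\pi)$ converges. For the limiting pair, define
  \begin{equation*}
    E(r,s) = \sum_\pm\Bigl(\int A_rg(x'\pm s\theta)\,d\pi(\theta)-A_rf(x\pm se_1)\Bigr).
  \end{equation*}
  Then
  \begin{equation} \label{eq:functional}
    E(s-t,s)+E(s-t,t) = 0
  \end{equation}
  for a dense set of $(s,t) \in [-L,L]^2$, and hence for all of them.

  Define $E_k(s)$ in the same way as $E(r,s)$, with $\Delta^k$ in place of $A_r$. Suppose that $E_j$ vanishes on $[-L,L]$ for all $j<k$. By \eqref{eq:pizzetti}, $E(r,s) = c_kr^{2k}E_k(s)+O(r^{2k+2})$ on this interval. Dividing \eqref{eq:functional} by $(s-t)^{2k}$ and letting $t \to s$ gives $E_k(s)=0$. By induction all $E_k$ vanish on $[-L,L]$. The equations $E_k(0)=0$ say that $Jg(x')=Jf(x)$.
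\end{proof}

\begin{definition}
  Say that $f \in \Dens(U)$ is \emph{nondegenerate} if it satisfies the following conditions.
  \begin{enumerate}
  \item It is positive on $U$.
  \item Distinct points of $U$ have distinct labels.
  \item At each $x \in U$, the pairs $(\nabla\Delta^kf(x),\nabla^2\Delta^kf(x))$, for $k \geq 0$, span $\R^d\oplus\mathrm{Sym}^2\R^d$.
  \end{enumerate}
\end{definition}

\begin{lemma} \label{lem:nondegenerate}
  A generic $f \in \Dens(U)$ is nondegenerate.
\end{lemma}

\begin{proof}
  We have seen that (1) is generic. It suffices to treat (2) on a compact set of pairs of distinct points, and (3) on a compact set of points. On such a set each condition is witnessed by finitely many $k$, so it is open.

  For density, let $f$ be positive on $U$, and let $\chi \in C_c^\infty(U)$ equal $1$ near the points in question. Let $P$ range over the polynomials of at most a fixed large degree. For small $P$, a multiple of $f+\chi P$ lies in $\Dens(U)$ and is close to $f$. We show that almost every $P$ will do.

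  The map
  \begin{equation*}
    (x,y,P) \mapsto \bigl(\Delta^k(f+P)(x)-\Delta^k(f+P)(y)\bigr)_{0 \leq k \leq 2d}
  \end{equation*}
  is a submersion for $x \neq y$, since the jets of $P$ at two distinct points can be prescribed. Its zero set has codimension $2d+1$, so it projects to a null set of polynomials. This gives (2).

  Let $e$ be the dimension of $\R^d\oplus\mathrm{Sym}^2\R^d$, and consider
  \begin{equation*}
    (x,P) \mapsto \bigl(\nabla\Delta^k(f+P)(x),\nabla^2\Delta^k(f+P)(x)\bigr)_{0 \leq k<e+d}.
  \end{equation*}
  Entry $k$ involves only the terms of $P$ of degrees $2k+1$ and $2k+2$ about $x$. The Laplacian maps the homogeneous polynomials of degree $j+2$ onto those of degree $j$, so this map is also a submersion. The tuples that fail to span form a finite union of submanifolds of codimension at least $d+1$. Their preimage projects to a null set of polynomials. This gives (3).
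\end{proof}

\begin{proposition} \label{prop:isometry}
  Let $f \in \Dens(U)$ be nondegenerate and let $g$ be a smooth probability density on $\R^d$. If $Jf(U) \subset Jg(\R^d)$, then $g$ is congruent to $f$.
\end{proposition}

\begin{proof}
  Let $U' = \{g>0\}$ and $X = \{x' : Jg(x') \in Jf(U)\}$. Define $\Psi: X \to U$ by $Jf(\Psi(x')) = Jg(x')$. This map is well defined and onto, and $g = f\circ\Psi$ on $X$. In particular $X \subset U'$.

  Suppose that $x_n' \in X$ converges to $x' \in U'$. Then $\Psi(x_n')$ eventually lies in the compact set $\{f \geq g(x')/2\} \subset U$, and each of its limit points has label $Jg(x')$. So $X$ is closed in $U'$ and $\Psi$ is continuous.

  By condition (3), near any point of $U$ some $d$ of the functions $\Delta^kf$ form a chart. Compose the inverse of this chart with the corresponding functions $\Delta^kg$. This shows that, near any point of $X$, the map $\Psi$ is the restriction of a smooth map $\psi$.

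  Let $w = \Delta^kf$. Where $\psi$ is defined, the smooth functions $w\circ\psi$ and $\Delta^kg$ agree on $X$. So their derivatives of all orders agree at almost every point of $X$. At such a point $\Delta(w\circ\psi) = \Delta^{k+1}g = (\Delta w)\circ\psi$. By the chain rule,
  \begin{equation*}
    \bigl\langle(\nabla^2w)\circ\psi,\;\psi'\psi'^{\,T}-\mathrm{Id}\bigr\rangle+\bigl\langle(\nabla w)\circ\psi,\;\Delta\psi\bigr\rangle = 0,
  \end{equation*}
  where $\psi'$ is the Jacobian matrix. This holds for every $k$. By condition (3), $\psi'$ is orthogonal almost everywhere on $X$.

  The area formula now gives
  \begin{equation*}
    \int_Xg = \int_Uf(x)\,\#\Psi^{-1}(x)\,dx \geq 1.
  \end{equation*}
  So $g$ has no mass on the open set $U'\setminus X$, which is therefore empty. Thus $\Psi$ is smooth on $U'$ with orthogonal derivative. On a component $U''$ of $U'$ it agrees with an isometry $T$ of $\R^d$, and $g = f\circ T$ there. On the boundary of $U''$ we have $f\circ T = g = 0$. Hence $T(U'')$ is open and closed in $U$, and so it equals $U$. It follows that $g$ has mass $1$ on $U''$, and $g = f\circ T$ everywhere.
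\end{proof}

\subsection{The reconstruction theorem}

\begin{theorem} \label{thm:reconstruct}
  Let $d \geq 2$ and let $U \subset \R^d$ be nonempty, open and connected. A generic $f \in \Dens(U)$ is rigid. In particular, if $\nu$ is any Borel probability measure on $\R^d$ with
  \begin{equation*}
    \bar\lambda^2_\nu = \bar\lambda^2_f \quad\text{and}\quad \bar\lambda^3_\nu = \bar\lambda^3_f,
  \end{equation*}
  then $\nu$ is congruent to $f$.
\end{theorem}

\begin{proof}
  By Lemma~\ref{lem:nondegenerate}, a generic $f$ is nondegenerate and satisfies the conclusion of Corollary~\ref{cor:exact}. Any twin of $f$ has a smooth density $g$, by Lemma~\ref{lem:spectrum}. Lemma~\ref{lem:labels} gives $Jf(U) \subset Jg(\R^d)$, and Proposition~\ref{prop:isometry} shows that $g$ is congruent to $f$. The last statement follows from Lemma~\ref{lem:moments}.
\end{proof}

\subsection{Genericity in other topologies}

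The theorem does not depend on our choice of the smooth topology.

\begin{theorem} \label{thm:generic}
  Let $\mathcal{X}$ be a topological space of probability measures on $\R^d$ whose topology is at least as fine as the weak topology. Suppose that $\Dens(\R^d)$ is a dense subset of $\mathcal{X}$ and that its inclusion is continuous. Then the rigid measures form a dense $G_\delta$ in $\mathcal{X}$.
\end{theorem}

\begin{proof}
  They are dense by Theorem~\ref{thm:reconstruct}. Let $\rho(\mu,\nu)$ be the infimum of the Prokhorov distances from $\mu$ to the measures congruent to $\nu$. This function is weakly continuous. By tightness it vanishes only when $\mu$ and $\nu$ are congruent. By Lemma~\ref{lem:compact}, the set of $\mu$ having a twin $\nu$ with $\rho(\mu,\nu) \geq 1/n$ is weakly closed. The rigid measures are those in none of these sets.
\end{proof}

By truncation and mollification, this applies to the space of all probability measures with the weak topology, to the $p$-Wasserstein spaces for $1 \leq p<\infty$, and to the densities in $L^1$, in $L^1\cap C_0$ or in $L^1\cap H^m$.

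\subsection{The persistence landscape kernel is generically characteristic}

The \emph{persistence landscape kernel}~\cite{B18} of two diagrams is the inner product of their landscapes in $L^2(\N\times\R)$. Suppose that $\mu$ has a finite second moment. Then the degree-zero landscape of a sample of size $n$ has integrable norm, and the kernel mean embedding of the law of its diagram is represented by $\bar\lambda^n_\mu$. So Lemma~\ref{lem:moments} has the following consequence, which applies to generic $\mu$ by Theorems~\ref{thm:reconstruct} and~\ref{thm:generic}.

\begin{corollary} \label{cor:characteristic}
  Let $\mu$ and $\nu$ have finite second moments. If $\mu$ is rigid and $\nu$ is not congruent to $\mu$, then for $n=2$ or $n=3$ the laws of their degree-zero diagrams have different kernel mean embeddings.
\end{corollary}

Finally, the reconstruction is continuous at a rigid measure. Measure the distance between two pairs $(\bar\lambda^2,\bar\lambda^3)$ by the supremum, over $n$, $k$ and $t \geq 0$, of $e^{-t}$ times the absolute difference of their values. For average landscapes, which are $1$-Lipschitz and bounded by $t$, this distance describes pointwise convergence.

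\begin{corollary} \label{cor:consistent}
  Let $\mu$ be rigid.
  \begin{enumerate}
  \item If $\bar\lambda^n_{\mu_j} \to \bar\lambda^n_\mu$ pointwise for $n=2,3$, then there are isometries $T_j$ such that $T_j\mu_j \to \mu$ weakly.
  \item Form the empirical average landscapes of $N$ independent pairs and $N$ independent triples from $\mu$. Let $\hat\mu_N$ be a probability measure whose average landscapes minimize the distance to these up to an error $1/N$. Then almost surely there are isometries $T_N$ such that $T_N\hat\mu_N \to \mu$ weakly.
  \end{enumerate}
\end{corollary}

\begin{proof}
  (1) By dominated convergence, the concave functions \eqref{eq:dyadic} converge. So their derivatives converge outside a countable set, and by \eqref{eq:second-moment} so do $M_1$ and $M_2$. By Lemma~\ref{lem:compact}, every subsequence has a further subsequence which converges, after translations, to a twin of $\mu$. This twin is congruent to $\mu$. Hence $\rho(\mu,\mu_j) \to 0$.

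  (2) By the strong law of large numbers at rational $t$, the empirical average landscapes converge almost surely to those of $\mu$. Since $\mu$ is a candidate in the minimization, the average landscapes of $\hat\mu_N$ have the same limit. Now apply (1).
\end{proof}

\end{document}
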